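# THE INFLUENCE–ERROR TRADE-OFF FOR SHUFFLE-PRIVATE CYCLE COUNTING: TIGHT RATES AND THE SEAM BARRIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Accurate shuffle protocols for counting subgraphs let a single edge change many reports. We determine how much accuracy this *influence* buys. Fix the privacy parameter, and consider one-round protocols that stay private when a constant fraction of users drop out. If an edge changes $s$ reports of logarithmic length, the optimal worst-case root mean squared error (RMSE) for $k$-cycles is $\widetilde\Theta(n^{k-1}/s)$, for every $k\ge4$ and all $s$ from a constant up to $\sqrt n$. The same rate holds for every connected triangle-free pattern with a cycle. For connected patterns on $k\ge4$ vertices that contain a triangle, the rate is $\widetilde\Theta(n^{k-1}/\sqrt s)$. Thus triangles decide the trade-off, and parity plays no part. The lower bounds allow arbitrary randomizers and analyzers.

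We also settle the seam-barrier conjecture, which says that constant influence gives no polynomial gain over the local rate $n^{k-1}$ for odd cycles. The barrier holds at every cycle length for protocols that tolerate dropouts or send $\widetilde O(n)$ messages per user. As stated, however, the conjecture is false. With polynomial cover traffic, constant influence gives RMSE $\widetilde O(n^{3/2})$ for triangles, and constant expected influence gives $\widetilde O(n^{k-7/6})$ for all longer cycles.

## 1 INTRODUCTION

In distributed graph analysis, each of $n$ users knows one row of an adjacency matrix $A$, and an analyzer wants the number of copies of a $k$-vertex pattern. Under edge differential privacy (DP), randomized response gives RMSE $O(n^{k-1})$ (Suppakitpaisarn et al., 2025). A shuffler can help, because users can then anonymously report products of their edge bits, such as wedges (Imola et al., 2022; Fang & Yi, 2025). The price is that each edge enters many reports.

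Anonymous (2027) makes this price the central issue. That paper notes that $\mathrm{tr}(A^k)$ is a function of the wedge matrix $A^2$ for even $k$, while odd $k$ leaves one factor of $A$, the *seam*. It obtains RMSE $\widetilde O(n^{3.5})$ for 5-cycles on dense random graphs, with $\Theta(n)$ reports per edge. It conjectures a *seam barrier*: no protocol in a class $\mathcal C$ with $O(1)$ reports per edge beats $n^{k-1}$ by a polynomial factor for odd $k$. It also asks whether fewer than $\Theta(n)$ reports per edge suffice for a gain, and whether parity affects shuffle accuracy.

We answer these questions by viewing the count as one linear query to $A$. The query is the gradient of the count, which the analyzer learns only after the users have spoken. Its $(u,v)$ entry is an average of products of a feature known to $u$ and a feature known to $v$. Sampling $s$ features at one endpoint reduces the error by $\sqrt s$. In a triangle-free pattern the two endpoints can be sampled independently, and the two reductions multiply. A reconstruction attack shows that no dropout-robust protocol does better.

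**Contributions.**

- **A tight trade-off.** For every connected pattern on $k\ge4$ vertices with a cycle, we determine the optimal robust error as a function of the influence, down to error about $n^{k-3/2}$ (Theorem 1).
- **Better protocols.** For every $k\ge4$, one round gives $k$-cycle RMSE $\widetilde O(n^{k-3/2})$ on all graphs, with $O(\sqrt n)$ reports per edge and $\widetilde O(n^{3/2})$ bits per user (Theorem 2). For $C_5$, Anonymous (2027) reaches this error only on random graphs, with $\Theta(n)$ reports per edge and $\widetilde O(n^2)$ bits.
- **The barrier.** Constant influence forces RMSE $\widetilde\Omega(n^{k-1})$, for even and odd cycles alike, if the protocol is robust or sends $\widetilde O(n)$ messages per user (Corollary 1).
- **A counterexample.** If both conditions are dropped, the barrier fails inside $\mathcal C$ (Theorem 4).

**Results and scope.** All rates are for fixed $\varepsilon$, and the lower bounds assume reports of $O(\log n)$ bits. For the triangle itself we prove the barrier but do not find the exact exponent of $s$.

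| Pattern | Protocols | Worst-case RMSE | Where |
|---|---|---|---|
| Triangle-free, with a cycle | robust, influence $s\le\sqrt n$ | $\widetilde\Theta(n^{k-1}/s)$ | Thm. 1 |
| With a triangle, $k\ge4$ | robust, $s\le n/\log^2n$ | $\widetilde\Theta(n^{k-1}/\sqrt s)$ | Thm. 1 |
| $C_3$ | robust, $s\le n/\log^2n$ | $\widetilde\Omega(n^2/s)$, $\widetilde O(n^2/\sqrt s)$ | Thms. 2–3 |
| $C_k$, $k\ge3$ | $s=O(1)$, $\widetilde O(n)$ messages per user | $\widetilde\Omega(n^{k-1})$ | Cor. 1 |
| $C_3$ | $\mathcal C$ | $\widetilde O(n^{3/2})$ | Thm. 4 |
| $C_k$, $k\ge4$ | $\mathcal C$, influence in expectation | $\widetilde O(n^{k-7/6})$ | Thm. 4 |

## 2 PRELIMINARIES

**Differential privacy.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-edge-DP if $\Pr[\mathcal M(G)\in\mathcal O]\le e^\varepsilon\Pr[\mathcal M(G')\in\mathcal O]+\delta$ for all events $\mathcal O$ and all graphs $G,G'$ that differ in one edge. We use post-processing and basic and advanced composition (Dwork & Roth, 2014).

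Throughout, the pattern, $\varepsilon\in(0,1]$ and $\gamma\in(0,1)$ are fixed, $\delta=n^{-\Theta(1)}$, and $n$ is large. Constants may depend on these fixed choices. Tildes hide powers of $\log n$.

**Trust models.** A *report* is an index and a scalar, encoded in $O(\log n)$ bits. A *message* is a set of reports, so a vector message has one report per coordinate. In a one-round shuffle protocol, each user maps its row, its private coins and the public coins to a multiset of messages, containing $n^{O(1)}$ reports in all. The analyzer sees the public coins and the union of these multisets. The two constants in these size limits are fixed and sufficiently large.

**Definition 1** (Influence and traffic)**.** *An* edit *adds a report to a message or removes one, possibly creating or deleting that message. A protocol has* influence *at most $s$ if the following holds for every user and every two rows that differ in one bit: when both rows are run on the same coins, the expected number of edits needed to turn one output into the other is at most $s$. Its* traffic *is the maximum, over users and rows, of the expected number of messages sent.*

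**Definition 2** (Robustness, after Balcer et al., 2021)**.** *A protocol is* private *if the analyzer's view is $(\varepsilon,\delta)$-edge-DP. It is* robust *if this remains true when only the users in $S$ send messages, for every set $S$ of at least $\gamma n$ users.*

The class $\mathcal C$ of Anonymous (2027, Definition 3) requires that each edge bit change $O(1)$ reports and that users' coins be independent. Its analyzer sums a constant-degree map of the messages and applies a constant-degree polynomial to the sum. The class neither requires robustness nor limits traffic.

**Primitives.** Let $c_0=\lceil16/\varepsilon\rceil$. Randomized response (Warner, 1965) maps a bit $x$ to $c_0$ with probability $\frac12+\frac{x}{2c_0}$, and to $-c_0$ otherwise. It has mean $x$ and is $\varepsilon/8$-DP. All our protocols begin with two independent *base releases*:

- Each user $u$ reports a randomized response $Y_{uv}$ of $A_{uv}$ for every $v\ne u$. The matrix $Y$ need not be symmetric.
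- The smaller endpoint of each pair reports another one, which gives a symmetric matrix $\widehat A=A+M$.

Both matrices have zero diagonal, and together they are $\varepsilon/2$-edge-DP.

**Lemma 1** (Noisy counters)**.** *Suppose that one edge changes at most $D\le n^{O(1)}$ entries of an integer vector, each by at most 1. Add an independent $\mathrm{Bin}(\ell,p)$ variable to every entry, where $p\le\frac12$ and $\ell p\ge CD\log^2n$ for a large constant $C$. The result is $(\varepsilon/4,\delta/2)$-edge-DP.*

*Proof.* One entry is $(\varepsilon_0,\delta_0)$-DP if $\ell p\ge10\big(\frac{e^{\varepsilon_0}+1}{e^{\varepsilon_0}-1}\big)^2\ln(2/\delta_0)$ (Balcer et al., 2021, Lemma 2.4). Take $\delta_0=\delta/(4D)$ and $\varepsilon_0=c/\sqrt{D\log n}$ for a small constant $c$. Apply advanced composition to the changed entries. □

**Graph notation.** The pattern $H$ has $k\ge3$ vertices, and $N_H$ is its number of non-induced copies. We put

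$$\beta=1\ \text{ if $H$ is triangle-free},\qquad \beta=\tfrac12\ \text{ otherwise}.$$

We write $\langle X,X'\rangle=\sum_{u,v}X_{uv}X'_{uv}$. RMSE is taken over the protocol's coins on a fixed graph, with all users participating.

## 3 THE INFLUENCE–ERROR TRADE-OFF

### 3.1 THE OPTIMAL RATE

**Theorem 1** (Tight trade-off)**.** *Let $H$ be connected, have $k\ge4$ vertices, and contain a cycle. There is a constant $s_0$ such that the least worst-case RMSE for $N_H$, over robust protocols of influence at most $s$, is*

$$\widetilde\Theta\big(n^{k-1}/s\big)\quad\text{if $H$ is triangle-free and } s_0\le s\le\sqrt n,$$

$$\widetilde\Theta\big(n^{k-1}/\sqrt s\big)\quad\text{if $H$ contains a triangle and } s_0\le s\le n/\log^2n.$$

The upper bound is Theorem 2, with its parameter set to a small constant times $s$. The lower bound is Theorem 3(i).

### 3.2 FROM COUNTS TO LINEAR QUERIES

For a symmetric matrix $X$, let

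$$f(X)=\sum_{\iota:V(H)\hookrightarrow[n]}\ \prod_{ij\in E(H)}X_{\iota(i)\iota(j)},\qquad\text{so that}\qquad f(A)=|\mathrm{Aut}(H)|\,N_H .$$

For each edge $e=ab$ of $H$, fix any orientation of the other edges. Summing over $\mathbf z\in[n]^{V(H)\setminus\{a,b\}}$, with $z_a=u$ and $z_b=v$, define

$$K^e_{uv}=\sum_{\mathbf z}\ \prod_{(i\to j)\in E(H)\setminus\{e\}}Y_{z_iz_j}. \tag{1}$$

This is the analyzer's estimate of the gradient of $f$ in the factor $e$. The next lemma adapts the linear noise cancellation of Chen & Peng (2026), who evaluate a gradient query in a second round.

**Lemma 2** (Linearization)**.** *Suppose that for each $e$ the analyzer has a matrix $\widetilde K^e$ independent of $M$, and a number $\widehat L_e=\langle\widetilde K^e,A\rangle+\nu_e$ with $\mathbb E\nu_e=0$. Then*

$$\widehat N=\frac1{|\mathrm{Aut}(H)|}\Big(f(\widehat A)+\sum_e\big(\widehat L_e-\langle\widetilde K^e,\widehat A\rangle\big)\Big) \tag{2}$$

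*is unbiased for $N_H$, and*

$$\mathbb E(\widehat N-N_H)^2=O\Big(n^{2k-3}+\sum_e\mathbb E\|\widetilde K^e-K^e\|_F^2+\sum_e\mathbb E\nu_e^2\Big).$$

The proof is in Appendix A.1. Our task is to answer a query close to $K^e$ in a single round, although no user knows it.

## 4 A ROBUST PROTOCOL FOR EVERY PATTERN

**Theorem 2** (Upper bound)**.** *For every $H$ and every integer $1\le s\le n$, there is a robust protocol with traffic $O(ns\log^2n)$ whose influence is $O(s)$ for every outcome of the coins. Its estimate of $N_H$ is unbiased, and on every graph its RMSE is*

$$O\big((n^{k-1}/s^\beta+n^{k-3/2})\log n\big).$$

### 4.1 CONSTRUCTION

We make the following releases for each edge $e=ab$ of $H$, and drop $e$ from the notation. Let $I$ be the set of neighbors of $a$ other than $b$, and $J$ the set of neighbors of $b$ other than $a$. Orient the other edges at $a$ and $b$ away from these two vertices. The summand in (1) then factors as

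$$\phi_u(\mathbf z_I)\,\Gamma(\mathbf z)\,\psi_v(\mathbf z_J),\qquad \phi_u(\mathbf z_I)=\prod_{i\in I}\frac{Y_{uz_i}}{c_0},\qquad \psi_v(\mathbf z_J)=\prod_{j\in J}\frac{Y_{vz_j}}{c_0}.$$

Here $\Gamma=O(1)$ does not depend on $u$ or $v$. User $u$ knows $\phi_u$, user $v$ knows $\psi_v$, and both functions take values in $\{0,\pm1\}$.

Partition $[n]$ into blocks of size between $s$ and $2s$, and let $\mathcal B_v$ be the block containing $v$. The public coins give an independent uniform permutation $\pi_i$ of $[n]$ for each $i\in I\cup J$. For $t\in[n]$, define the *landmarks*

$$\sigma_t=(\pi_i(t))_{i\in I},\qquad \tau_t=(\pi_j(t))_{j\in J}.$$

The protocol releases *coarse sums* $P$ and, if $H$ is triangle-free, *fine sums* $Q$:

$$P_{v,t}=\sum_{u\in[n]}A_{uv}\,\phi_u(\sigma_t)\quad(t\in\mathcal B_v),\qquad Q_{u,t,\mathcal B}=\sum_{v\in\mathcal B}A_{uv}\,\psi_v(\tau_t)\quad(t\in\mathcal B_u,\ \mathcal B\text{ a block}).$$

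There are at most $2ns$ coarse sums and $2n^2$ fine sums. The user indexing a summand *owns* it and can compute it.

**Algorithm 1** Two-sided landmark protocol

Let $\lambda=C's\log^2n$ for a large constant $C'$.

1. Users make the base releases $Y$ and $\widehat A$.
2. For each nonzero summand it owns, a user sends the one-report message (name of the sum, sign of the summand).
3. For every name and each sign, every user sends $\mathrm{Bin}(n,\lambda/n^2)$ further copies of that message.
4. The analyzer estimates each sum by its number of plus messages minus its number of minus messages. It substitutes these estimates in (4) below to get $\widehat L_e$, and returns (2).

### 4.2 PRIVACY AND COST

Suppose that a set $S$ of at least $\gamma n$ users participates. Condition on the public coins and on their base releases. The rest of the view is a histogram. Each cell has independent binomial noise of mean at least $\gamma\lambda$, and one edge changes $O(s)$ cells, each by at most 1. Lemma 1 and composition give robustness.

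For the influence, fix all coins and flip $A_{uv}$ in the row of $u$. At most two base reports change, and $u$ owns $O(s)$ summands with the factor $A_{uv}$. The value $Y_{uv}$ may also change. It matters only for landmarks that contain $v$, and these occur for at most $k$ values of $t$. For each such $t$, user $u$ owns at most $4s$ summands. So $O(s)$ reports change.

Each user owns $O(ns)$ summands and sends $O(n^2)\cdot\lambda/n$ noise messages in expectation. This gives the traffic bound.

### 4.3 ACCURACY

Let $\mathsf E_I$ average a function over $\mathbf z_I\in[n]^I$. Let $\mathsf S_{\mathcal B}$ average it over the landmarks $\mathbf z_I=\sigma_t$ with $t\in\mathcal B$. Define $\mathsf E_J$ and $\mathsf T_{\mathcal B}$ in the same way from $J$ and $\tau$.

**Lemma 3** (Sampling)**.** *For a fixed function $g$ on $[n]^I$ and a block $\mathcal B$,*

$$\mathbb E\big((\mathsf E_I-\mathsf S_{\mathcal B})g\big)^2\le\frac2s\,\mathsf E_Ig^2.$$

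*The same bound holds for $\mathsf E_J-\mathsf T_{\mathcal B}$.*

*Proof.* We may assume $\mathsf E_Ig=0$. Each $\sigma_t$ is uniform. For $t\ne t'$, the transition matrix from $\sigma_t$ to $\sigma_{t'}$ is a tensor power of the random walk on the complete graph. On mean-zero functions, its eigenvalues are positive powers of $-1/(n-1)$, and so are at most $1/n$. Hence $\mathbb E[g(\sigma_t)g(\sigma_{t'})]\le\mathsf E_Ig^2/n$. The second moment is therefore at most $(1/|\mathcal B|+1/n)\,\mathsf E_Ig^2$. □

*Proof of the accuracy in Theorem 2.* Condition on $Y$. Suppose first that $H$ is triangle-free. Then $I\cap J=\varnothing$, so $\sigma$ and $\tau$ are independent. Let $\bar\Gamma(\mathbf z_I,\mathbf z_J)$ be the average of $\Gamma$ over the remaining coordinates, and put $g_{uv}=\phi_u\bar\Gamma\psi_v$. Then $K_{uv}=n^{k-2}\,\mathsf E_I\mathsf E_J\,g_{uv}$. Define

$$\widetilde K_{uv}=n^{k-2}\big[\mathsf S_{\mathcal B_v}\mathsf E_J+(\mathsf E_I-\mathsf S_{\mathcal B_v})\mathsf T_{\mathcal B_u}\big]g_{uv}.$$

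The difference is a product of two sampling errors:

$$K_{uv}-\widetilde K_{uv}=n^{k-2}(\mathsf E_I-\mathsf S_{\mathcal B_v})(\mathsf E_J-\mathsf T_{\mathcal B_u})\,g_{uv}. \tag{3}$$

Apply Lemma 3 to $\sigma$ with $\tau$ fixed, and then to $\tau$. Summing over $u,v$ gives

$$\mathbb E\|K-\widetilde K\|_F^2=O(n^{2k-2}/s^2).$$

Regrouping terms expresses the query through the released sums:

$$\langle\widetilde K,A\rangle=\sum_{v,t}p_{v,t}\,P_{v,t}+\sum_{u,t,\mathcal B}q_{u,t,\mathcal B}\,Q_{u,t,\mathcal B}, \tag{4}$$

$$p_{v,t}=\frac{n^{k-2}}{|\mathcal B_v|}\,\mathsf E_J\big[\bar\Gamma(\sigma_t,\cdot)\,\psi_v\big],\qquad q_{u,t,\mathcal B}=\frac{n^{k-2}}{|\mathcal B_u|}\,(\mathsf E_I-\mathsf S_{\mathcal B})\big[\phi_u\,\bar\Gamma(\cdot,\tau_t)\big].$$

The analyzer can compute these coefficients. We have $p_{v,t}^2=O(n^{2k-4}/s^2)$. Each fine coefficient is itself a sampling error, so Lemma 3 gives $\mathbb Eq_{u,t,\mathcal B}^2=O(n^{2k-4}/s^3)$.

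The errors in the released sums are centered and have variance at most $2\lambda$. They are independent of each other and of the coefficients. Thus $\mathbb E\nu=0$ and

$$\mathbb E\nu^2=O\Big(\lambda\cdot ns\cdot\frac{n^{2k-4}}{s^2}+\lambda\cdot n^2\cdot\frac{n^{2k-4}}{s^3}\Big)=O\Big(\Big(n^{2k-3}+\frac{n^{2k-2}}{s^2}\Big)\log^2n\Big).$$

Lemma 2 completes this case.

If $H$ contains a triangle, let $\mathsf E'$ average over the coordinates of $\mathbf z$ outside $I$, and put

$$\widetilde K_{uv}=n^{k-2}\,\mathsf S_{\mathcal B_v}\mathsf E'[\phi_u\Gamma\psi_v].$$

Lemma 3 gives $\mathbb E\|K-\widetilde K\|_F^2=O(n^{2k-2}/s)$. Identity (4) holds with $q=0$ and with $p_{v,t}$ equal to $n^{k-2}|\mathcal B_v|^{-1}\mathsf E'[\Gamma\psi_v]$ evaluated at $\mathbf z_I=\sigma_t$. As above, $\mathbb E\nu^2=O(n^{2k-3}\log^2n)$, and Lemma 2 applies. □

## 5 LOWER BOUNDS AND THE SEAM BARRIER

**Theorem 3** (Lower bounds)**.** *Let $H$ be connected and contain a cycle, and let $1\le s\le n/\log^2n$. Suppose that a protocol of influence at most $s$ estimates $N_H$ with RMSE at most $\alpha$ on every graph of minimum degree at least $n/2$.*

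*(i) If the protocol is robust and $k\ge4$, then $\alpha=\Omega\big(n^{k-1}/(s\log n)^{\beta}\big)$.*

*(ii) If it is robust, or is private with traffic at most $ns$, then $\alpha=\Omega\big(n^{k-1}/(s\log n)^{2\beta}\big)$. This includes $k=3$.*

*For $H=C_k$, the same bounds hold for estimating $\mathrm{tr}(A^k)$.*

*Proof idea.* We hide a random bipartite graph $B$ between two sets of users. As in Eden et al. (2023), each of these users has two possible rows, and choosing among the rows poses a query $x^\top By$. Their attack publishes each user's output on both rows. In a shuffle protocol, that could reveal all of $B$.

We instead make the two rows differ in only about $n/(s\log n)$ places. The attacker receives one private transcript and the *edits* that switch each user to its other row. The edits need not be private, but they are too short to determine $B$. They still let the attacker pose every query, which proves (ii).

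For (i), the graph contains many such experiments, switched on and off by edges among dropped users. The attacker can simulate every setting of these switches. Bessel's inequality then divides the squared error among the experiments, and we attack the most accurate one. Appendix A.2 gives the full proof. □

**Corollary 1** (Where the barrier holds)**.** *Let $k\ge3$. Every private protocol of influence $O(1)$ that is robust, or has traffic $\widetilde O(n)$, has worst-case RMSE $\widetilde\Omega(n^{k-1})$ on dense graphs, both for $N_{C_k}$ and for $\mathrm{tr}(A^k)$.*

*Proof.* Apply Theorem 3(ii) with $s$ polylogarithmic. □

In particular, sending one noisy row per user gives no polynomial gain even for even cycles. Anonymous (2027) had left such a gain as a conditional possibility.

The trade-off also determines the communication needed by protocols that report wedges or other bounded products of edge bits. Call a protocol *$m$-simple* if, for fixed coins, each user sends data-independent messages and has $m$ further slots. Each slot reads $O(1)$ fixed bits of the row and emits at most one message, consisting of one report.

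**Corollary 2** (Communication)**.** *For $k\ge4$ and $Cn\le m\le n^{3/2}$, with $C$ a large constant, the least worst-case RMSE for $N_{C_k}$ over robust $m$-simple protocols is $\widetilde\Theta(n^k/m)$.*

*Proof.* Algorithm 1 is $O(ns)$-simple. Conversely, run any $m$-simple protocol after relabeling the vertices by a public uniform permutation. This preserves robustness and worst-case accuracy. Each bit is now read by $O(m/n)$ slots in expectation, so Theorem 3(i) applies with $s=O(m/n)$. □

## 6 BREAKING THE BARRIER WITH COVER TRAFFIC

**Theorem 4** (Counterexample)**.** *For every $k\ge3$ there is a private protocol with influence $O(1)$, polynomial traffic and no public coins, whose messages are single reports. Its analyzer adds the values sent under each index and applies a fixed polynomial of degree at most $k$. On every graph, it estimates $N_{C_k}$ and $\mathrm{tr}(A^k)$ without bias, with RMSE*

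$$O(n^{3/2}\log n)\ \text{ if }k=3,\qquad O(n^{k-7/6}\log^{1/3}n)\ \text{ if }k\ge4.$$

*For $k=3$, flipping a bit changes at most four of a user's reports, for every outcome of the coins.*

Conjectures 1 and 2 of Anonymous (2027) therefore fail at $k=3$. They fail at every odd $k$, including $k=5$, when changed reports are counted in expectation.

*Proof idea.* Each edge bit is sent once under a mask. Data-independent cover messages convert this report into many differently masked copies, each with a mask known to one other user. That user can unlock a linear query to its copy by sending a single key.

For triangles, one key per user suffices. Longer cycles use about $n^{1/3}$ keys per user. These can be rounded so coarsely that one edge changes only $O(1)$ of them in expectation. Appendix A.3 gives the full proof. □

## 7 RELATED WORK

**Shuffle-model graph counting.** Wedge shuffling is due to Imola et al. (2022). Fang & Yi (2025) combine sampling with distributed noise for patterns on at most four vertices. As recorded by Anonymous (2027), their $C_4$ rate is $\widetilde O(n^{2.75})$. Theorem 2 reaches that rate at influence $n^{1/4}$, and $\widetilde O(n^{2.5})$ at influence $\sqrt n$. The lower bound of Anonymous (2027) treats independent per-edge channels and does not cover shuffling.

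Bitansky et al. (2025) show that unrestricted shuffle protocols can realize any central mechanism. Central accuracy is therefore available in principle. Our theorems concern what is possible under limits on influence, traffic and trust in other users.

**Local-DP graph counting.** Eden et al. (2023) prove the non-interactive $\Omega(n^2)$ bound for triangles. We borrow their two-row construction and outer-product queries, which build on the reconstruction attacks of Dinur & Nissim (2003). Chen & Peng (2026) show that $n^{k-3/2}$ is the optimal interactive local rate, attained in two rounds. The cancellation behind Lemma 2 is theirs. Our protocols replace their second round by shuffled releases of bounded influence.

**Other ingredients.** Identity (3) is a two-sample Hoeffding decomposition (Hoeffding, 1948). Comparing the length of the edits with the entropy of a secret is in the spirit of the Nečiporuk-type bounds for randomized encodings of Ball et al. (2020). The keys in §6 follow one-time inner-product functional encryption (Abdalla et al., 2018). Correlated cover messages are used for shuffle summation by Ghazi et al. (2020).

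## 8 CONCLUSION

For robust one-round shuffling, influence $s\le\sqrt n$ divides the local error by $\widetilde\Theta(s)$ for every cycle of length at least four. A triangle in a larger connected pattern reduces the gain to $\widetilde\Theta(\sqrt s)$. The seam barrier holds for both parities under robustness or light traffic, and fails without them. Three questions remain: the exact exponent of $s$ for $C_3$, the trade-off for trees, and the dependence on $\varepsilon$.

## A TECHNICAL APPENDIX

### A.1 LINEARIZATION: LEMMA 2

Expand $f(A+M)=\sum_{F\subseteq E(H)}f_F$, where $f_F$ uses $M$ on the edges in $F$ and $A$ on the others. Then $f_\varnothing=f(A)$, and every other $f_F$ is centered.

Suppose that $F\neq\varnothing$ covers $c$ vertices. The terms of $f_F$ for two injections are uncorrelated unless both injections send $F$ to the same set of pairs. There are $O(n^{2k-c})$ such pairs of injections, so

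$$\mathbb Ef_F^2=O(n^{2k-c}). \tag{5}$$

If $|F|\ge2$, then $c\ge3$ and this is $O(n^{2k-3})$.

For a single edge $e$, we have $f_{\{e\}}=\langle D^e,M\rangle$. For $u\ne v$, the entry $D^e_{uv}$ is the sum (1) with $A$ in place of $Y$, restricted to injective assignments.

In $K^e_{uv}$, the non-injective assignments contribute $O(n^{k-3})$. The injective ones have total mean $D^e_{uv}$, because distinct edges of $H$ use distinct entries of $Y$. Two injective assignments give independent terms unless their tuples $\mathbf z$ share a vertex, which happens for $O(n^{2k-5})$ pairs. Hence

$$\sum_{u\ne v}\mathbb E(K^e_{uv}-D^e_{uv})^2=O(n^{2k-3}).$$

Finally,

$$|\mathrm{Aut}(H)|\,(\widehat N-N_H)=\sum_{|F|\ge2}f_F+\sum_e\langle D^e-\widetilde K^e,M\rangle+\sum_e\nu_e .$$

If $X$ is independent of $M$, then $\langle X,M\rangle$ is centered, with second moment $O(\sum_{u\ne v}\mathbb EX_{uv}^2)$. The triangle inequality in $L^2$ finishes the proof. □

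### A.2 THE LOWER BOUNDS: THEOREM 3

Write $\mathrm{Ent}$ for Shannon entropy in bits and $h_2$ for the binary entropy function.

**Lemma 4** (Short advice does not permit reconstruction)**.** *For every $\varepsilon'>0$ there is $\kappa>0$ with the following property. Let $B$ be uniform in $\{0,1\}^{h\times h}$, and let $T$ be $(\varepsilon',\frac12)$-DP in the entries of $B$. Let $\mathcal L$ be any jointly distributed variable with $\mathrm{Ent}(\mathcal L)\le\kappa h^2$. Then every real matrix $\widetilde B$ computed from $(T,\mathcal L)$ satisfies $\mathbb E\|\widetilde B-B\|_F^2\ge\kappa h^2$.*

*Proof.* By privacy, any guess of one entry from $T$ and all other entries errs with probability at least $\theta=1/(2+2e^{\varepsilon'})$. Since $h_2(p)\ge2\min(p,1-p)$, that entry has conditional entropy at least $2\theta$. The chain rule gives $\mathrm{Ent}(B\mid T)\ge2\theta h^2$, and so

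$$\mathrm{Ent}(B\mid T,\mathcal L)\ge(2\theta-\kappa)h^2 .$$

If the conclusion failed, rounding $\widetilde B$ would err on an expected fraction at most $4\kappa$ of the entries. Fano's inequality and concavity would then give $\mathrm{Ent}(B\mid T,\mathcal L)\le h_2(4\kappa)h^2$. For small $\kappa$ the two bounds contradict each other. □

**Setup and notation.** Take $\kappa$ from Lemma 4 with $\varepsilon'=2^k\varepsilon$. If the protocol is not assumed robust, set $\gamma=\frac12$. For a large constant $C_1$, put

$$r=\lceil C_1s\log n\rceil,\qquad w=\Big\lfloor\frac{(1-\gamma)n}{2kr}\Big\rfloor,\qquad h=rw.$$

Since $r=o(n)$, for large $n$ we have $(1-\gamma)n/(4k)\le h\le(1-\gamma)n/(2k)$.

Choose disjoint *parts* $V_i\subseteq[n]$ of size $h$, one for each $i\in V(H)$. The remaining vertices are *padding* and are adjacent to every other vertex. All degrees are then at least $n/2$. Every further edge will be a *cross edge*, joining $V_i$ to $V_j$ for some $ij\in E(H)$.

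For $S\subseteq V(H)$, obtain $G_S$ from $G$ by deleting the cross edges that touch a part indexed outside $S$. By inclusion–exclusion, $\sum_S(-1)^{k-|S|}N_H(G_S)$ counts the copies of $H$ whose cross edges touch all $k$ parts. Such a copy has one vertex in each part, and any such set of $k$ vertices spans at most $|E(H)|$ edges. Therefore

$$\Lambda:=\sum_S(-1)^{k-|S|}N_H(G_S)=\sum_{\mathbf v\in\prod_iV_i}\ \prod_{ij\in E(H)}A_{v_iv_j}.$$

Run the protocol independently on each $G_S$, and let $\widehat\Lambda$ be the same alternating sum of its outputs. Then

$$\mathbb E(\widehat\Lambda-\Lambda)^2\le4^k\alpha^2. \tag{6}$$

For $H=C_k$, the alternating sum of the traces is $2k\Lambda$, since a closed $k$-walk that meets all $k$ parts is a cycle. So the rest of the proof also covers $\mathrm{tr}(A^k)$.

**The hard family.** Suppose first that $H$ is triangle-free. Take consecutive vertices $p',p,a,b,q,q'$ around a cycle of $H$. The vertices $p,a,b,q$ are distinct, and $p',q'\notin\{a,b\}$. On a 4-cycle, $p'=q$ and $q'=p$. On a 5-cycle, $p'=q'$.

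Split $V_p$ into groups $V_p^1,\dots,V_p^r$ of size $w$, and split $V_q$ in the same way. The graph depends on a matrix $B\in\{0,1\}^{V_a\times V_b}$, vectors $x_j\in\{0,1\}^{V_a}$ and $y_l\in\{0,1\}^{V_b}$, and *switches* $\zeta_j,\eta_l\in\{0,1\}$, for $j,l\in[r]$:

- The edges between $V_a$ and $V_b$ are given by $B$.
- A vertex $u\in V_a$ is joined to all of $V_p^j$ if $x_j(u)=1$, and to none of it otherwise. The vector $y_l$ joins $V_b$ to $V_q^l$ in the same way.
- Every other edge of $H$ starts as a complete bipartite graph. We then delete the edges from $V_p^j$ to $V_{p'}$ if $\zeta_j=0$, and those from $V_q^l$ to $V_{q'}$ if $\eta_l=0$.

This gives

$$\Lambda=w^2h^{k-4}\sum_{j,l}\zeta_j\eta_l\;x_j^\top By_l. \tag{7}$$

If $H$ contains a triangle, call its vertices $a,b,p$. When $k\ge4$, connectivity lets us choose the names so that $p$ has a neighbor $p'\notin\{a,b\}$. Use the same construction with $q=p$, $V_q^j=V_p^j$, and no switches $\eta$. When $k=3$, omit $\zeta$ too and read $\zeta_j=1$. Now

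$$\Lambda=wh^{k-3}\sum_j\zeta_j\;x_j^\top By_j. \tag{8}$$

We regard $\widehat\Lambda$ as a function of these parameters and of one fixed set of coins for each of the $2^k$ runs.

**Lemma 5** (Simulation from edits)**.** *Fix $j$ and $l$, and fix all the vectors except $x=x_j$ and $y=y_l$. Let $B$ be uniform. If $C_1$ is large enough, then in each case below there is a pair $(T,\mathcal L)$ that satisfies the hypotheses of Lemma 4.*

*(a) If the protocol is robust, $(T,\mathcal L)$ determines $\widehat\Lambda$ for all values of $x$, $y$ and the switches.*

*(b) Suppose that the protocol is private with traffic at most $ns$, and set all switches to 1. For each $x,y$, the pair $(T,\mathcal L)$ determines a variable that has the same law as $\widehat\Lambda$ given $B$.*

*Proof.* (a) Let $Z$ be the union of the parts other than $V_a$ and $V_b$. Rows outside $Z$ do not depend on the switches, and rows in $Z$ do not depend on $B$.

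For each run, let $T$ contain the shuffled messages of the users outside $Z$ at $x=y=0$. Also include the public coins, the analyzer's coins and the private coins of $Z$. Since $|Z|\le(1-\gamma)n$, robustness and composition make $T$ a $(2^k\varepsilon,2^k\delta)$-DP function of $B$. For large $n$, $2^k\delta\le\frac12$.

Sort the messages of each run, and assign each position to its sender, breaking ties arbitrarily. The row of a user $u\in V_a$ depends on $(x,y)$ only through $x(u)$, and its two versions differ in at most $w$ bits. By the triangle inequality, its two outputs are at most $ws$ edits apart in expectation. The same holds for users in $V_b$.

Let $\mathcal L$ list, for each run and each of these $2h$ users, a shortest edit sequence from version 0 to version 1. An edit names a report and a message. The message is identified by its sorted position, or by its number among the messages created by this sequence. Each edit thus takes $O(\log n)$ bits. Entropy is at most the expected length of a prefix-free encoding, so

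$$\mathrm{Ent}(\mathcal L)=O(hws\log n)=O(h^2/C_1)\le\kappa h^2 .$$

Given $x$, $y$ and the switches, apply the sequences of the users with $x(u)=1$ or $y(v)=1$. Different users' sequences touch different messages, so they can be applied together. The padding rows never change. Compute the messages of $Z$ directly from their rows and coins. This rebuilds the analyzer's view in every run, and hence $\widehat\Lambda$.

(b) Now let $T$ contain the analyzer's whole view and coins in each run at $x=y=0$. Also include fresh private coins for the at most $2w$ users in $V_p^j\cup V_q^l$. Privacy and composition again make $T$ a $(2^k\varepsilon,2^k\delta)$-DP function of $B$.

Let $\mathcal L$ contain the edit sequences as before, together with the positions of the messages sent by the users in $V_p^j\cup V_q^l$. The positions cost $O(w\cdot ns\log n)=O(h^2/C_1)$ further bits in expectation. Given $x$ and $y$, apply the edits, delete those messages, and regenerate them with the fresh coins. No other row depends on $(x,y)$, so the resulting views have the correct law. □

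*Proof of Theorem 3(i).* Draw $B$, all the vectors and all the switches uniformly. Put $\Delta=\widehat\Lambda-\Lambda$ and $\chi(t)=2t-1$. For a uniform bit $t$, we have $\mathbb E\chi(t)=0$ and $\mathbb E[t\chi(t)]=\frac12$.

Let $H$ be triangle-free, and define

$$\Delta_{jl}=\mathbb E_{\zeta,\eta}\big[\Delta\,\chi(\zeta_j)\chi(\eta_l)\big].$$

The $r^2$ functions $\chi(\zeta_j)\chi(\eta_l)$ are orthonormal. Bessel's inequality and (6) give $\sum_{j,l}\mathbb E\Delta_{jl}^2\le4^k\alpha^2$. We can therefore fix $j,l$, and all the vectors other than $x=x_j$ and $y=y_l$, so that

$$\mathbb E\Delta_{jl}^2\le4^k\alpha^2/r^2 .$$

This expectation is over $B$, $x$, $y$ and the coins. By Lemma 5(a), the matrix

$$\widetilde B_{uv}=\frac{16}{w^2h^{k-4}}\ \mathbb E_{x,y,\zeta,\eta}\Big[\widehat\Lambda\,\chi(\zeta_j)\chi(\eta_l)\chi(x(u))\chi(y(v))\Big]$$

is a function of $(T,\mathcal L)$. By (7), the same expression with $\Lambda$ in place of $\widehat\Lambda$ equals $B_{uv}$. Apply Bessel's inequality again, now to the $h^2$ functions $\chi(x(u))\chi(y(v))$. With Lemma 4, this gives

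$$\kappa h^2\le\mathbb E\|\widetilde B-B\|_F^2\le\frac{256}{w^4h^{2k-8}}\cdot\frac{4^k\alpha^2}{r^2}.$$

Hence $\alpha=\Omega(rw^2h^{k-3})=\Omega(h^{k-1}/r)$.

If $H$ contains a triangle, use $\Delta_j=\mathbb E_\zeta[\Delta\chi(\zeta_j)]$. Fix $j$ and the other vectors so that $\mathbb E\Delta_j^2\le4^k\alpha^2/r$, and take $l=j$. Put

$$\widetilde B_{uv}=\frac{8}{wh^{k-3}}\ \mathbb E_{x,y,\zeta}\big[\widehat\Lambda\,\chi(\zeta_j)\chi(x(u))\chi(y(v))\big].$$

By (8), the same argument gives $\kappa h^2\le64\cdot4^k\alpha^2/(rw^2h^{2k-6})$. Hence $\alpha=\Omega(\sqrt r\,wh^{k-2})=\Omega(h^{k-1}/\sqrt r)$. Since $h=\Theta(n)$ and $r=\Theta(s\log n)$, this proves (i). □

*Proof of Theorem 3(ii).* Set all switches to 1, and all vectors other than $x=x_1$ and $y=y_1$ to zero. Then $\Lambda=\mu\,x^\top By$, where $\mu=w^2h^{k-4}$ in (7) and $\mu=wh^{k-3}$ in (8). In both cases $\mu=h^{k-2}/r^{2\beta}$.

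Using the estimates supplied by the applicable part of Lemma 5, put

$$\widetilde B_{uv}=\frac4\mu\,\mathbb E_{x,y}\big[\widehat\Lambda\,\chi(x(u))\chi(y(v))\big].$$

Bessel's inequality, (6) and Lemma 4 give $\kappa h^2\le16\cdot4^k\alpha^2/\mu^2$. This step needs only the law of each estimate separately. Thus $\alpha=\Omega(h^{k-1}/r^{2\beta})$. □

### A.3 THE COUNTEREXAMPLE: THEOREM 4

**Setup and notation.** We fix a nonnegative integer $n\times n$ matrix $\Pi$ whose row and column sums all equal $d$. Write $z\sim v$ if $\Pi_{zv}>0$. For $k=3$, take $d=n$ and $\Pi=\mathbf 1\mathbf 1^\top$. For $k\ge4$, take $d=\lceil(n/\log^2n)^{1/3}\rceil$.

Marcus et al. (2015) show that for every $n$ and $d\ge3$, some sum of $d$ permutation matrices has all singular values other than the top one at most $2\sqrt{d-1}$. For $k\ge4$, let $\Pi$ be such a matrix. Then

$$\Big\|\tfrac nd\Pi-\mathbf 1\mathbf 1^\top\Big\|_{\mathrm{op}}\le\frac{2n}{\sqrt d},\qquad\|\Pi\|_F^2\le5nd. \tag{9}$$

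Let $\ell=2\lceil C'd\log^2n\rceil$ for a large constant $C'$. Users make the base releases, and we put $y_{zu}=Y_{zu}/c_0\in\{0,\pm1\}$.

**Masked copies.** For each $u$, user $v$ draws $\rho_{vu}\sim\mathrm{Bin}(\ell,\frac12)$ and reports $A_{vu}+\rho_{vu}$. For every $z\sim v$ and every $u$, the report with index $(z,v,u)$ and value 1 is sent

- $\ell-\rho_{vu}$ times by user $v$, and
- $\ell/2+R_{zvu}$ times by user $z$, where $R_{zvu}\sim\mathrm{Bin}(\ell,\frac12)-\ell/2$.

These cover messages do not depend on the graph, and the shuffled view shows only their total for each index. Adding this total to $A_{vu}+\rho_{vu}$ and subtracting $3\ell/2$ gives

$$U_{zvu}=A_{vu}+R_{zvu}.$$

**Keys.** For each $v$ with $z\sim v$, user $z$ draws $\xi_{zv}\sim\mathrm{Bin}(\ell,\frac12)-\ell/2$ and computes

$$\mathrm{key}_{zv}=\sum_uy_{zu}R_{zvu}-\xi_{zv}.$$

With $\theta_{zv}=\sum_uy_{zu}A_{vu}$, we have

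$$\sum_uy_{zu}U_{zvu}-\mathrm{key}_{zv}=\theta_{zv}+\xi_{zv}. \tag{10}$$

If $k=3$, user $z$ sends only the number $\sum_vy_{zv}\,\mathrm{key}_{zv}$. If $k\ge4$, let $L=\lceil\sqrt n\rceil$. User $z$ then sends each key rounded to

$$L\big\lfloor(\mathrm{key}_{zv}+\omega_{zv})/L\big\rfloor,$$

where $\omega_{zv}$ is uniform in $\{0,\dots,L-1\}$. Given all other coins, the rounding errors are independent, centered and at most $L$ in absolute value.

**Privacy.** Condition on the base releases. The masked reports and cover totals are a function of $(A+\rho,U)$. Up to public shifts, this pair consists of counters with independent $\mathrm{Bin}(\ell,\frac12)$ noise. One edge changes at most $2d+2$ of them, each by 1.

By (10), the keys are a function of $Y$, $U$ and $\theta+\xi$. The noise $\xi$ is independent of $(\rho,R)$, and one edge changes at most $2d$ of the $\theta_{zv}$, each by at most 1. Two applications of Lemma 1, composed with the base releases, give $(\varepsilon,\delta)$-edge-DP.

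**Influence and traffic.** Fix the coins and flip $A_{zu}$ in the row of $z$. Apart from keys, only the reports $Y_{zu}$, $\widehat A_{zu}$ and $A_{zu}+\rho_{zu}$ can change. For $k=3$ there is one key report, which gives four in all.

For $k\ge4$, each of the at most $d$ keys moves by at most $2|R_{zvu}|$. Its rounded value therefore changes with probability at most $2\,\mathbb E|R_{zvu}|/L\le\sqrt\ell/L$. The expected number of changed keys is at most

$$d\sqrt\ell/L=O\big(d^{3/2}\log n/\sqrt n\big)=O(1).$$

Each user sends $O(nd\ell)$ reports of $O(\log n)$ bits.

**Accuracy.** For every edge $e$ of $C_k$, orient the remaining path so that (1) becomes $K_{uv}=\sum_zY_{zu}(Y^{k-2})_{zv}$. Define

$$\widetilde K_{uv}=\frac nd\sum_z\Pi_{zv}Y_{zu}(Y^{k-2})_{zv},\qquad\text{so that}\qquad\langle\widetilde K,A\rangle=\frac{c_0n}{d}\sum_{z,v}\Pi_{zv}(Y^{k-2})_{zv}\,\theta_{zv}. \tag{11}$$

If $k=3$, then $\widetilde K=K$ and $\langle K,A\rangle=c_0^2\sum_{z,v}y_{zv}\theta_{zv}$. By (10), the reported keys give this quantity with error $\nu=c_0^2\sum_{z,v}y_{zv}\xi_{zv}$. This error is centered, and $\mathbb E\nu^2=O(n^2\ell)=O(n^3\log^2n)$. Lemma 2 gives the stated RMSE.

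If $k\ge4$, then (10) with rounded keys estimates each $\theta_{zv}$ with $z\sim v$. Given $Y$, the errors are centered and uncorrelated, with variance $O(\ell+L^2)=O(n)$. Substitute these estimates in (11). Since the entries of $Y^{k-2}$ are $O(n^{k-3})$, the bound (9) gives

$$\mathbb E\nu^2=O\Big(\frac{n^2}{d^2}\cdot n^{2k-6}\cdot\|\Pi\|_F^2\cdot n\Big)=O(n^{2k-2}/d).$$

To compare $\widetilde K$ with $K$, put $X=\frac nd\Pi-\mathbf 1\mathbf 1^\top$. For $u,t\in[n]$, define the vector $g_{ut}(z)=Y_{zu}(Y^{k-3})_{zt}$, whose entries are $O(n^{k-4})$. Then

$$\widetilde K_{uv}-K_{uv}=\sum_tY_{tv}\,(X^\top g_{ut})_v .$$

By Cauchy–Schwarz and (9),

$$\|\widetilde K-K\|_F^2\le c_0^2\,n\sum_{u,t}\|X^\top g_{ut}\|_2^2=O\Big(n\cdot n^2\cdot\frac{n^2}d\cdot n^{2k-7}\Big)=O(n^{2k-2}/d).$$

Lemma 2 gives RMSE $O(n^{k-1}/\sqrt d)=O(n^{k-7/6}\log^{1/3}n)$.

**The analyzer and the trace.** The quantities $Y$, $\widehat A$, $U$ and the reported keys are affine functions of the per-index sums. By (10) and (11), the estimator (2) is a fixed polynomial of degree at most $k$ in them.

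Finally, $\mathrm{tr}(A^k)-2kN_{C_k}$ counts the closed $k$-walks that repeat a vertex. It is a fixed linear combination of counts of patterns with at most $k-1$ vertices and at most $k$ edges. By (5), the plug-in estimates of these counts from $\widehat A$ are unbiased with RMSE $O(n^{k-2})$. Adding them to $2k\widehat N$ proves the claim for the trace. □
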